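\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CPGen}{\texttt{CP-Gen}}

\title{CP-Gen Revisited: A Short Proof of Coverage for\\
Off-Policy Evaluation with Auxiliary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic trajectories can supplement logged data in off-policy evaluation (OPE),
but they carry the errors of the model that produced them. The \CPGen{} method of
Mandyam et al.\ measures these errors with a weighted conformal band. Their main
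theorem bounds the coverage of the band from both sides and gives a rate for the
error in its weights. We give a short, self-contained proof that uses no
trajectory couplings, no exponential concentration, and no imported conformal
theorem. It removes several assumptions and improves the sampling term from
$n^{-1/2}\epsilon_s^{-3d_s/2}\epsilon_r^{-3/2}$ to
$n^{-1/2}\epsilon_s^{-d_s/2}\epsilon_r^{-1/2}$. The published statement needs four
amendments, concerning a sign, the lower quantile, the scale of the weights, and
the smoothness of rewards. We show by example that it fails if any one of these
points is left as printed.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks how a target policy would perform, given only
trajectories logged under a behavior policy. A generative model can supply further
trajectories, and one then needs to know how far synthetic returns can be from real
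ones. \citet{perry} answer this with \CPGen{}, a conformal band for the difference
between a real and a synthetic return from the same initial state. Their main
theorem (their Theorem~1) controls the coverage of this band by the $L^1$ error
$\Delta_w$ of its estimated weights, and gives a rate for $\Delta_w$.

The published proof has three parts. Five lemmas and an auxiliary theorem treat the
bias of the weights, by coupling trajectories at every time step and telescoping a
product of importance ratios. The sampling error is treated with a net, Hoeffding's
inequality, a union bound, and the volume of a spherical cap. The coverage bounds
themselves are quoted from \citet{foffano}. We replace each part with a few lines
of elementary calculation. We make three contributions.

\begin{enumerate}
\item \textbf{We bound the weight error by using one inequality for ratios twice},
once for the sampling error and once for the bias. Only the first transition of the
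process has to be examined, and the resulting rate is faster
(Section~\ref{sec:theory}).
\item \textbf{We derive both coverage bounds from one identity.} It needs only the
symmetry of an i.i.d.\ sample, and it contains no random denominator
(Appendix~\ref{app:proofs}).
\item \textbf{We give a counterexample for each point at which we amend the
statement} (Section~\ref{sec:examples}). Our theorem also covers the band and the
weights as originally printed, with explicit correction terms that the rate absorbs.
\end{enumerate}

\section{Background}

\subsection{Problem setting}

Consider a Markov decision process with state space $\mathcal S\subset\R^{d_s}$,
initial law $d_0$, horizon $H$ and discount $\gamma$. A trajectory $\tau$ under a
policy $\pi$ starts at $s_1=S\sim d_0$ and draws $a_t\sim\pi(\cdot|s_t)$ and
$(r_t,s_{t+1})\sim p(\cdot|s_t,a_t)$. Its return is
$J(\tau)=\sum_{t=1}^H\gamma^{t-1}r_t$. A synthetic trajectory $\tilde\tau$ starts
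from the same $S$, follows the same policy in a fixed model $\tilde p$, and is
independent of $\tau$ given $S$. The \emph{score} of the pair is
$\Delta=J(\tau)-J(\tilde\tau)$, and we put $X=(S,\Delta)$.

\subsection{Importance weights}

Let $P$ and $Q$ be the laws of $X$ under the behavior policy $\pi_b$ and the target
policy $\pi_e$. Let $P_s$ and $Q_s$ be the corresponding laws of $\Delta$ when both
trajectories start at $s$. The two ways of generating $(\tau,\tilde\tau)$ differ
only in their action kernels, so their likelihood ratio is
\[
G=\prod_{t=1}^H
\frac{\pi_e(a_t|s_t)\,\pi_e(\tilde a_t|\tilde s_t)}
     {\pi_b(a_t|s_t)\,\pi_b(\tilde a_t|\tilde s_t)}.
\]
Hence $Q(A)=\E^{\pi_b}[G\,\ind\{X\in A\}]$. The true weight is
$w(s,\cdot)=dQ_s/dP_s$. Since $S$ has law $d_0$ under both policies, we also have
$w=dQ/dP$.

\subsection{Related Literature}

\textbf{Conformal prediction with estimated weights.}
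Weighted conformal prediction is due to \citet{tibshirani}. Coverage bounds with
the error terms $\Delta_w$ and $n^{1/k-1}$ originate in
\citet[Proposition~1]{lei}, and were carried over to OPE by \citet{taufiq} and
\citet{foffano}. Our coverage argument combines a change of measure with a
deterministic inequality for weighted ranks. That idea appears in \citet{harrison}
for importance-sampling $p$-values. The closest version we know is in \citet{li},
who treats known weights and also arranges them as adjacent intervals.
\citet{wang} allow unnormalized weights, and \citet{choi} bounds the cost of
dropping the test weight by the largest normalized weight. Here we center the
coverage indicator before symmetrizing, so that one identity handles estimated
weights of any scale and yields both bounds.

\medskip\noindent
\textbf{Local averaging.}
The weight estimate of \CPGen{} is a Nadaraya--Watson estimate with a box kernel.
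Both of our uses of Lemma~\ref{lem:elementary}(b) are standard in the
distribution-free theory of such estimates \citep{devroye,spiegelman,gyorfi}, and
our sampling rate is the classical one. What the present setting adds is the bias
argument. It compares the laws of the score at nearby states, and so needs no
pointwise smoothness of $w$ in the state.

\section{Methods}

We recall the construction of \citet{perry}.

\subsection{\CPGen{}: Estimating the Weights}

For $x=(s,\delta)$, let $I_\delta=[\delta-\epsilon_r,\delta+\epsilon_r]$ and
$B_x=\{s':\|s'-s\|\le\epsilon_s\}\times I_\delta$. The training sample consists of
$n$ independent real trajectories under $\pi_b$, each paired with $M\ge1$ synthetic
ones. Write $X_{im},G_{im}$ for the values of $X,G$ on these pairs, and set
\[
\hat P(A)=\frac1{nM}\sum_{i,m}\ind\{X_{im}\in A\},\qquad
\hat Q(A)=\frac1{nM}\sum_{i,m}G_{im}\ind\{X_{im}\in A\}.
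\]
The average of $G$ over the box $B_x$ and its estimate are
\[
w_\epsilon(x)=\frac{Q(B_x)}{P(B_x)},\qquad
\hat w_\epsilon(x)=\frac{\hat Q(B_x)}{\hat P(B_x)}.
\]
We take $\hat w_\epsilon(x)=1$ if the box contains no training pair. As in the
original proof (its Lemma~9), the model $\tilde p$ is treated as fixed when the
sample is drawn.

\subsection{\CPGen{}: Calibrating the Band}

Let $X_i=(S_i,\Delta_i)$, $1\le i\le n$, be i.i.d.\ from $P$ and independent of the
training sample. (The remark that ends Appendix~\ref{app:proofs} allows several
rollouts per calibration trajectory.) For a weight function $\hat w\ge0$ and
$v\in[-\infty,\infty]$, define
\[
F_x^{\pm}(v)=
\frac{\sum_{i=1}^n\hat w(X_i)\ind\{\Delta_i\le v\}+\hat w(x)\ind\{\pm\infty\le v\}}
     {\sum_{i=1}^n\hat w(X_i)+\hat w(x)},
\qquad q_\beta(F)=\inf\{v:F(v)\ge\beta\}.
\]
For $\alpha\in(0,1)$ the band is
\begin{equation}\label{eq:band}
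\hat C_{n,\alpha}(s)=\bigl\{\delta:\
q_{\alpha/2}(F^-_{(s,\delta)})\le\delta\le q_{1-\alpha/2}(F^+_{(s,\delta)})\bigr\},
\end{equation}
where $\delta$ is included if the denominator vanishes. The band printed by
\citet{perry} uses $F^+$ at both ends. We denote it by $\hat C^+_{n,\alpha}$; it is
contained in $\hat C_{n,\alpha}$. Neither band changes when $\hat w$ is multiplied
by a positive constant, so normalizing the weights affects only the analysis.

Below, $\E f$ means $\E f(X)$ for a fresh $X\sim P$, and $\mathbb P^{\pi_e}$ refers
to a fresh test point $(S,\Delta)\sim Q$. Both also average over the data.

\section{Theoretical Results}\label{sec:theory}

\subsection{Four assumptions suffice}

Write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\begin{assumption}[Lipschitz policies]\label{as:policy}
$\TV(\pi(\cdot|s),\pi(\cdot|s'))\le L_\pi\|s-s'\|$ for $\pi\in\{\pi_b,\pi_e\}$.
\end{assumption}

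\begin{assumption}[Lipschitz dynamics]\label{as:dynamics}
$\TV(p(\cdot|s,a),p(\cdot|s',a))\le L_{p,s}\|s-s'\|$ for every action $a$, and
likewise for $\tilde p$.
\end{assumption}

\begin{assumption}[Score smoothness]\label{as:score}
$|w(s,\delta)-w(s,\delta')|\le L_r|\delta-\delta'|$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
The state space is bounded, real and synthetic returns lie in $[0,C_r]$, and
$\pi_e\le C_{ips}\pi_b$. In particular $0\le G\le K:=C_{ips}^{2H}$, and $K\ge1$.
\end{assumption}

These conditions are taken from \citet[Assumptions~1--6 and Lemmas~5 and~9]{perry},
with one difference. Our kernel $p$ produces the reward as well as the next state,
whereas their Assumption~2 leaves rewards unconstrained. The two versions agree
when the reward is a function of the action and the next state. With no condition
on rewards the published rate is false (Section~\ref{sec:examples}).

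We do not need their upper and lower bounds on the density of $X$, their lower
bounds on the policies and on the importance ratios, a bounded action space,
pointwise Lipschitz policy densities, or any continuity in the action.

\subsection{\CPGen{} attains its coverage at a faster rate}

\begin{theorem}[Coverage of \CPGen{}]\label{thm:main}
Let Assumptions~\ref{as:policy}--\ref{as:bounded} hold, and let $n\ge2$ and
$\epsilon_s,\epsilon_r\in(0,1]$. Put $\hat w=\hat w_\epsilon/\E\hat w_\epsilon$, and
suppose that $\E\hat w^k\le d^{2k}$ for some $k\ge2$ and $d<\infty$. Then
\begin{equation}\label{eq:lower}
\mathbb P^{\pi_e}\bigl(\Delta\in\hat C_{n,\alpha}(S)\bigr)\ge1-\alpha-\Delta_w,
\end{equation}
where
\begin{equation}\label{eq:rate}
\Delta_w:=\tfrac12\E|\hat w-w|
=O\bigl(n^{-1/2}\epsilon_s^{-d_s/2}\epsilon_r^{-1/2}+\epsilon_s+\epsilon_r\bigr).
\end{equation}
The implied constant depends only on $\mathcal S,C_r,K,L_\pi,L_{p,s},L_r$. If the
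calibration scores are almost surely distinct, then also
\begin{equation}\label{eq:upper}
\mathbb P^{\pi_e}\bigl(\Delta\in\hat C_{n,\alpha}(S)\bigr)
\le1-\alpha+\Delta_w+2d^2n^{1/k-1}.
\end{equation}
These conclusions persist under either or both of the following changes.
\begin{enumerate}
\item[(i)] Take $\hat w=\hat w_\epsilon$, and add
$\eta=(\frac12-\alpha)(\E\hat w-1)$ to the right sides of \eqref{eq:lower} and
\eqref{eq:upper}. Here $|\eta|\le\Delta_w$.
\item[(ii)] Use the band $\hat C^+_{n,\alpha}$, and subtract $d^2n^{1/k-1}$ from the
right side of \eqref{eq:lower}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\begin{remark}[Implications]
The rate \eqref{eq:rate} implies the published rate
$\tilde O(n^{-1/2}\epsilon_s^{-3d_s/2}\epsilon_r^{-3/2}+\epsilon_s+\epsilon_r)$.
With $\epsilon_s=\epsilon_r=n^{-1/(d_s+3)}$ it is $O(n^{-1/(d_s+3)})$, while the
published bound is at best of order $n^{-1/(3d_s+5)}$. Since
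$\hat w_\epsilon\le K$, we may apply (i) and (ii) with $k=2$ and $d^2=K$. The band
exactly as printed therefore has coverage at least $1-\alpha$ minus a term of the
order in \eqref{eq:rate}.
\end{remark}

\section{Counterexamples}\label{sec:examples}

We now explain why the published statement cannot be proved word for word. The
proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Setting}

In every example $H=1$, $S$ is uniform on $[0,1]$, the next state is constant, the
policies ignore the state, and the model always returns reward $0$. Thus $\Delta$
is the real reward. Unless we say otherwise, the actions are $a=\pm1$, with
$\pi_b(1)=1/2$ and $\pi_e(1)=3/4$, and the reward has density
$1+a\sigma(s)(2r-1)$ on $[0,1]$, where $|\sigma|\le1$. Then $P$ is uniform on
$[0,1]^2$ and $w(s,\delta)=1+\sigma(s)(\delta-\frac12)$. All four examples satisfy
the hypotheses of \citet{perry}, with the density bounds understood on the support
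of $P$. The first three also satisfy ours.

\subsection{Results}

\textbf{The upper bound needs $+\Delta_w$.}
The published upper bound has $-\Delta_w$, evidently a misprint of
\citet[Proposition~2]{foffano}. Take $\sigma=1$ and $\epsilon_s=\epsilon_r=1$. Then
$\hat w_\epsilon$ is constant in $x$, has mean $1$, and tends to $1$ as
$n\to\infty$. Both bands tend to $[\alpha/2,1-\alpha/2]$, so the coverage tends to
$1-\alpha$, while $\Delta_w\to1/8$.

\medskip\noindent
\textbf{The printed band needs a correction term.}
Take $\sigma=0$, $\pi_e=\pi_b$, $n=2$ and $\alpha=0.05$. All weights equal $1$, so
$\Delta_w=0$. The band $\hat C^+_{n,\alpha}$ is $[\min(\Delta_1,\Delta_2),\infty)$,
and its coverage is $2/3<1-\alpha$.

\medskip\noindent
\textbf{Unnormalized weights need the term $\eta$.}
Use actions $a=0,1,2$ with reward uniform on $[2a/5,(2a+1)/5]$. For small $t>0$ let
$\pi_b=(t^2,\,t,\,1-t-t^2)$ and $\pi_e=(\frac12,\,t,\,\frac12-t)$. The weight $w$ is
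constant on each of three separated intervals, so it has a Lipschitz extension.
With $\epsilon_s=1$ and $\epsilon_r=3/5$, each box pools an interval with its
neighbors. The measure $w_\epsilon\,dP$ therefore gives the intervals the masses
\[
\Bigl(\frac{t(\frac12+t)}{1+t},\ \ t,\ \ \frac{1-t-t^2}{2(1-t^2)}\Bigr)
\longrightarrow\bigl(0,0,\tfrac12\bigr)\qquad(t\to0),
\]
while their $Q$-masses tend to $(\frac12,0,\frac12)$. Take
$\hat w=\hat w_\epsilon$, and let $n\to\infty$ and then $t\to0$. Both bands tend to
the central $1-\alpha$ fraction of the last interval, so the coverage tends to
$(1-\alpha)/2$, while $\Delta_w\to1/4$. For $\alpha<1/2$ this violates
\eqref{eq:lower}. The lower bound in (i) is attained in the limit.

\medskip\noindent
\textbf{The rate needs a condition on rewards.}
Take $\sigma(s)=\sin(1/s)$, $\epsilon_s=\epsilon_r=\epsilon\to0$ and
$n=\lceil\epsilon^{-8}\rceil$. The published rate is then $\tilde O(\epsilon)$.
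Integration by parts gives $|\int_y^z\sigma|\le2z^2$ for $0\le y\le z$, and
$\int_0^z\sigma^2=z/2+O(z^2)$. For $s\le\epsilon^{2/3}$, the average of $\sigma$
over $[s-\epsilon,s+\epsilon]\cap[0,1]$ is thus at most $8\epsilon^{1/3}$ in
absolute value, so $|w_\epsilon(s,\delta)-1|\le4\epsilon^{1/3}$. Hence
\[
\E|w_\epsilon-w|\ge\frac14\int_0^{\epsilon^{2/3}}\sigma(s)^2\,ds-4\epsilon
=\bigl(\tfrac18-o(1)\bigr)\epsilon^{2/3}.
\]
By \eqref{eq:sampling} below, which uses no smoothness,
$\E|\hat w_\epsilon-w_\epsilon|=O(\epsilon^3)$. Normalizing also costs only
$O(\epsilon^3)$, because $\E w_\epsilon=1$ by the symmetry $\delta\mapsto1-\delta$.
So $\Delta_w$ is at least of order $\epsilon^{2/3}$. In the original argument the
gap lies in the proof of Theorem~8, where the expectation defining $w(s,\delta)$ is
conditioned on $s$ but no longer on $\delta$.

\section{Conclusion}

The guarantee for \CPGen{} rests on three elementary facts. Nearby initial states
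give nearby laws of the score, a ratio is stable under small changes of its terms,
and a weighted quantile band contains the right share of the total weight. Arguing
from these directly shortens the proof and improves the rate.

\medskip\noindent
\textbf{Limitations and future work.}
Like the original theorem, ours concerns marginal coverage of a return difference,
has constants exponential in $H$, and treats the generative model as fixed. Fitting
the model and the weights on the same trajectories, as Algorithm~1 of
\citet{perry} does, would need a further argument; a separate split avoids the
issue. We have not revisited their asymptotic result for \texttt{DR-PPI}.

\appendix
\section{Proofs for Theoretical Results}\label{app:proofs}

\subsection{Three lemmas}

\begin{lemma}\label{lem:first}
Let $L=2(L_\pi+L_{p,s})$. Then $\TV(P_s,P_{s'})$ and $\TV(Q_s,Q_{s'})$ are at most
$L\|s-s'\|$.
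\end{lemma}

\begin{proof}
Replace $s$ by $s'$, first in the policy and then in the dynamics of the first
step. This moves the law of $(r_1,s_2)$ by at most $(L_\pi+L_{p,s})\|s-s'\|$ in
total variation. The return is generated from $(r_1,s_2)$ by a Markov kernel that
does not involve the initial state, so its law moves no further. The same holds for
the independent synthetic return. Total variation is subadditive over products, and
passing to the difference of the returns cannot increase it.
\end{proof}

\begin{lemma}\label{lem:elementary}
(a) If $0\le f\le K$, $A=fD$ and $D'>0$, then
\[
\Bigl|f-\frac{A'}{D'}\Bigr|\le\frac{|A-A'|+K|D-D'|}{D'}.
\]
(b) If $\mu$ is a probability measure and $U\subset V_x$ for every $x\in U$, then
$\int_U\mu(dx)/\mu(V_x)\le1$.
\end{lemma}

\begin{proof}
For (a), $fD'-A'=(A-A')+f(D'-D)$. For (b), $\mu(V_x)\ge\mu(U)$ on $U$, and the
integral vanishes if $\mu(U)=0$.
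\end{proof}

For points $X_1,\dots,X_{n+1}$, put $W_i=\hat w(X_i)$, $T=\sum_iW_i$ and
$W_*=\max_iW_i$. Let $Z_i$ be $1$ if $\Delta_i$ lies in the band at $S_i$
calibrated on the other $n$ points, and $0$ otherwise. Put
\[
R=\sum_{i=1}^{n+1}W_i\bigl(Z_i-(1-\alpha)\bigr).
\]

\begin{lemma}\label{lem:count}
We have $R\ge0$ for $\hat C_{n,\alpha}$, and $R\ge-W_*$ for $\hat C^+_{n,\alpha}$.
If the scores are distinct, then $R\le2W_*$ for both bands.
\end{lemma}

\begin{proof}
We may assume $T>0$. Let $\ell_i=\sum_{j:\Delta_j<\Delta_i}W_j$ and
$u_i=\sum_{j:\Delta_j\le\Delta_i}W_j$. By \eqref{eq:band},
\begin{equation}\label{eq:criterion}
Z_i=1\iff u_i\ge\tfrac\alpha2T\ \text{ and }\ \ell_i<(1-\tfrac\alpha2)T.
\end{equation}
For $\hat C^+_{n,\alpha}$, replace $u_i$ by $u_i-W_i$. Tile $[0,T]$ with segments of
lengths $W_i$, in increasing order of score. Segment $i$ lies in $[\ell_i,u_i]$, and
equals it if the scores are distinct.

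Every segment that meets the window $[\frac\alpha2T,(1-\frac\alpha2)T)$ has $Z_i=1$.
The window has length $(1-\alpha)T$, so $R\ge0$. For $\hat C^+_{n,\alpha}$, move the
left end of the window to the right by $W_*$. With distinct scores, every segment
with $Z_i=1$ lies in $[\frac\alpha2T-W_*,(1-\frac\alpha2)T+W_*]$, so $R\le2W_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Both $w_\epsilon$ and $\hat w_\epsilon$ take values in $[0,K]$. The denominators
$P(B_x)$ and $P_s(I_\delta)$ are positive for $P$-almost every $x=(s,\delta)$,
because a measure on Euclidean space is concentrated on its support. For the same
reason $Q(B_x)>0$ for $Q$-almost every $x$, so $\E\hat w_\epsilon>0$.

\medskip\noindent
\textbf{Step 1: sampling error.}
Fix $x$ and group the training pairs by their real trajectory. Then $\hat Q(B_x)$ is
an average of $n$ i.i.d.\ variables with mean $Q(B_x)$ and second moment at most
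$K^2P(B_x)$. Thus $\E|\hat Q(B_x)-Q(B_x)|\le K\sqrt{P(B_x)/n}$, and the same bound
without $K$ holds for $\hat P$. Lemma~\ref{lem:elementary}(a), which also covers an
empty box, bounds the expected error at $x$ by $2K/\sqrt{nP(B_x)}$.

A grid partitions $\mathcal S\times[-C_r,C_r]$ into
$\mathcal N=O(\epsilon_s^{-d_s}\epsilon_r^{-1})$ cells, each of diameter at most
$\epsilon_s$ in the state and $\epsilon_r$ in the score. Applying
Lemma~\ref{lem:elementary}(b) to each cell gives
$\int P(dx)/P(B_x)\le\mathcal N$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sampling}
\E|\hat w_\epsilon-w_\epsilon|\le2K\sqrt{\mathcal N/n}.
\end{equation}

\medskip\noindent
\textbf{Step 2: bias.}
Fix $s$ in the support of $d_0$. Let $\bar P$ and $\bar Q$ be the averages of
$P_{s'}$ and $Q_{s'}$ over $s'\sim d_0$ conditioned on $\|s'-s\|\le\epsilon_s$, so
that $w_\epsilon(s,\delta)=\bar Q(I_\delta)/\bar P(I_\delta)$. Define
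$\nu=|\bar Q-Q_s|+K|\bar P-P_s|$, where $|\cdot|$ denotes the variation measure. By
Lemma~\ref{lem:first}, $\nu(\R)\le2(1+K)L\epsilon_s\le4KL\epsilon_s$.

The ratio $Q_s(I_\delta)/P_s(I_\delta)$ is an average of $w(s,\cdot)$ over
$I_\delta$, so it is within $L_r\epsilon_r$ of $w(s,\delta)$. Comparing it with
$w_\epsilon(s,\delta)$ by Lemma~\ref{lem:elementary}(a) gives
\[
|w_\epsilon(s,\delta)-w(s,\delta)|
\le\frac{\nu(I_\delta)}{P_s(I_\delta)}+L_r\epsilon_r.
\]
Now $y\in I_\delta$ if and only if $\delta\in I_y$. Exchanging the integrals and
applying Lemma~\ref{lem:elementary}(b) to the two halves of $I_y$, we get
\[
\int\frac{\nu(I_\delta)}{P_s(I_\delta)}\,P_s(d\delta)
=\int\nu(dy)\int_{I_y}\frac{P_s(d\delta)}{P_s(I_\delta)}\le2\nu(\R).
\]
Average over $s\sim d_0$ and add \eqref{eq:sampling}:
\[
\E|\hat w_\epsilon-w|\le2K\sqrt{\mathcal N/n}+8KL\epsilon_s+L_r\epsilon_r.
\]
This is \eqref{eq:rate} for $\hat w=\hat w_\epsilon$. Since $\E w=1$, normalizing
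moves $\hat w_\epsilon$ in $L^1$ by $|\E\hat w_\epsilon-1|\le\E|\hat w_\epsilon-w|$.
So it at most doubles the error, and \eqref{eq:rate} holds for the normalized weight
too. The same inequality gives $|\eta|\le\Delta_w$ in (i).

\medskip\noindent
\textbf{Step 3: coverage.}
Take either band and either choice of $\hat w$, and put
$\eta=(\frac12-\alpha)(\E\hat w-1)$, which is $0$ for the normalized weight. Draw one
more point $X_{n+1}\sim P$, and write $w,\hat w,Z$ for
$w(X_{n+1}),W_{n+1},Z_{n+1}$. Since $dQ=w\,dP$, the coverage is $\E[wZ]$. The $n+1$
terms of $R$ have the same distribution, and $\E w=1$. Therefore
\begin{align}
\E[wZ]-(1-\alpha)
&=\E\bigl[\hat w\,(Z-1+\alpha)\bigr]+\E\bigl[(w-\hat w)(Z-1+\alpha)\bigr]\notag\\
&=\frac{\E R}{n+1}+\eta+\E\bigl[(w-\hat w)(Z-\tfrac12)\bigr].\label{eq:identity}
\end{align}
The last term has absolute value at most $\Delta_w$, because
$|Z-\frac12|=\frac12$. Also,
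\[
\frac{\E W_*}{n+1}\le\frac{\bigl(\sum_i\E W_i^k\bigr)^{1/k}}{n+1}\le d^2n^{1/k-1}.
\]
If the $n\ge2$ calibration scores are almost surely distinct, then so are all $n+1$
scores. Substituting the three bounds of Lemma~\ref{lem:count} into
\eqref{eq:identity} gives \eqref{eq:lower}, \eqref{eq:upper}, (i) and (ii). \qed

\begin{remark}[Several rollouts per calibration trajectory]
Suppose that each real calibration trajectory is paired with $N$ synthetic ones, so
that the points form $n$ i.i.d.\ groups of size $N$. Then \eqref{eq:upper} still
holds, and \eqref{eq:lower} holds for either band after subtracting
$2d^2n^{1/k-1}$. To see this, add an $(n+1)$st group. Define $Z_i$ by calibrating
on the groups that do not contain $i$, and let $W_*$ be the largest total weight of
a group. Each of $\ell_i,u_i,T$ in \eqref{eq:criterion} now decreases by at most
$W_*-W_i$. Hence every segment that meets
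$[\frac\alpha2T+W_*,(1-\frac\alpha2)T-W_*)$ has $Z_i=1$, and $R\ge-2W_*$. With
distinct scores, the segments of positive length with $Z_i=1$ still lie in
$[\frac\alpha2T-W_*,(1-\frac\alpha2)T+W_*]$, and $R\le2W_*$. Step~3 applies with the
divisor $(n+1)N$, and Minkowski's inequality gives $\E W_*\le Nd^2(n+1)^{1/k}$.
\end{remark}

\end{document}
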